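\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\sign}{sign}

\title{Deep Linear Networks: Lyapunov Instability\\ from One Input and One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep linear network has many ways to represent a given matrix, but a theorem of Nar and Sastry says that all of them are unstable for gradient descent once the step size passes an explicit threshold. We give a short, self-contained proof. Following one input through the network produces a direction of large curvature, and one matrix identity shows that two trajectories separated in this direction cannot both stay near the solution. This gives both the instability and the failure of convergence from almost every initialization. The proof uses no formula for the Hessian at a solution, no linearization theorem and no invariant manifold, and it holds for every nonzero target matrix.
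\end{abstract}

\section{Introduction}

The depth of a network limits the step size with which it can be trained. \citet{NS18a} made this precise for a product $W_L\cdots W_1$ of $n\times n$ matrices, fitted to a matrix $R\ne0$ by gradient descent on the squared error with whitened inputs. Their main result, Theorem~1 of that paper, takes $R$ diagonalizable with real eigenvalues and initial weights with the same eigenspaces as $R$. It asserts that if the step size satisfies
\begin{equation}\label{source}
\delta>\frac{2}{L\,\lambda(R)^{2(L-1)/L}},
\end{equation}
where $\lambda(R)$ is the spectral radius, then every factorization of $R$ is unstable and the algorithm fails to converge. The second assertion has exceptions, as an example below shows, and has to be read as excluding convergence to a factorization from almost every initialization. The same authors later stated it for random initialization \citep{NS18b}.

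The original proof diagonalizes the iteration and cites Lyapunov's indirect method. Since the iteration contains transposes, this reduction works for symmetric $R$ but not for every diagonalizable $R$. \citet{NS18b} treated general $R$, with the largest singular value in place of $\lambda(R)$. They linearize the dynamics of the error, test the resulting operator on a rank-one matrix, relate forward and backward partial products by the Cauchy--Schwarz inequality, and again cite the indirect method. \citet{MM20} obtained the same curvature bound from a Kronecker product formula for the Hessian. For networks with one output, \citet{MC24} avoided that formula by estimating the change of the gradient in an explicit direction.

Instability alone does not rule out convergence. For that step, \citet{AZS22} used the stable manifold theorem, assuming in particular that preimages of null sets under the iteration are null. \citet{CG24} verified this assumption for linear networks. The closest complete result is that of \citet{FCB26}, who combine a rank-one test of the Hessian, the property of preimages and a cone argument, and who also allow inputs that are not whitened.

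In this paper, we replace the computation of the linearized operator by a single forward pass, and the stability theorems and cone estimates by a single identity. The contribution is the proof; the statement of Theorem~\ref{main} is known from the works above. The idea of exhibiting a direction is taken from \citet{MC24}, and the gains of the layers on one input also appear in \citet{NS18b}, \citet{MM20} and \citet{FCB26}. Proving instability with a growing indefinite form is Chetaev's classical method, and such forms were applied to pairs of trajectories by \citet{Lew80} and \citet{Zgl09}. The saving here is that a shift of the Hessian already is such a form.

Section~2 contains the whole proof. Section~3 adds what can be said when the initialization is confined to the eigenspaces of $R$, including the identity initialization of residual networks. Section~4 compares the argument with the earlier ones.

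\section{Instability in the Sense of Lyapunov}

When the inputs satisfy $\frac1N\sum_j x_jx_j^\top=I$, the training cost of the weights $W=(W_1,\dots,W_L)$ is
\[
f(W)=\frac1{2N}\sum_{j=1}^N\|W_L\cdots W_1x_j-Rx_j\|^2=\frac12\|W_L\cdots W_1-R\|^2 .
\]
Norms and inner products are Euclidean throughout, so that matrices carry the Frobenius norm. Gradient descent with step size $\delta>0$ is the system
\[
W[k+1]=\F(W[k]),\qquad \F(W)=W-\delta\nabla f(W).
\]
We call $W^*$ a \emph{solution} if $W_L^*\cdots W_1^*=R$. A solution minimizes $f$, so it is a fixed point of $\F$ and the Hessian $H=\nabla^2f(W^*)$ is positive semidefinite. It is \emph{stable} if, for every ball centered at $W^*$, all trajectories that start close enough to $W^*$ remain in that ball. We write $s>0$ for the largest singular value of $R$.

For example, take $n=1$, $L=2$, $R=4/9$ and $\delta=3$, which is above the threshold $9/4$ in (\ref{source}). One step takes $(1,1)$ to the solution $(-2/3,-2/3)$. A trajectory can therefore land on an unstable solution, and any statement of nonconvergence must allow exceptional initializations.

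The first proposition finds a scalar network inside every solution.

\begin{prop}\label{curv}
At every solution there is a direction $Z\neq0$ with
\[
\langle Z,HZ\rangle\ge L\,s^{2(L-1)/L}\,\|Z\|^2 .
\]
\end{prop}

\begin{proof}
Take a unit vector $v_0$ with $\|Rv_0\|=s$ and follow it through the layers, writing $W_i^*v_{i-1}=w_iv_i$ with $\|v_i\|=1$ and $w_i>0$. This is possible because $Rv_0\ne0$, and it gives $\prod_iw_i=s$ and $Rv_0=sv_L$. Let $Z_i=v_iv_{i-1}^\top$, so that $\|Z\|^2=L$ and $(W_i^*+tZ_i)v_{i-1}=(w_i+t)v_i$. Counting only the error on $v_0$, we get
\begin{equation}\label{oneinput}
2f(W^*+tZ)\ge\Big(\prod_i(w_i+t)-s\Big)^2 .
\end{equation}
Divide by $t^2$, let $t\to0$, and apply the AM--GM inequality:
\[
\langle Z,HZ\rangle\ge\Big(\sum_i\frac{s}{w_i}\Big)^2\ge L^2s^{2(L-1)/L}.\qedhere
\]
\end{proof}

Call a point \emph{trapped} in a set $B$ if its entire trajectory lies in $B$. The second proposition shows that large curvature leaves very few trapped points.

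\begin{prop}\label{trap}
Suppose that $\langle Z,HZ\rangle>(2/\delta)\|Z\|^2$ at a solution $W^*$. Then there is a closed ball $B$ centered at $W^*$ such that each line parallel to $Z$ contains at most one point trapped in $B$.
\end{prop}

\begin{proof}
Choose $a$ strictly between $2/\delta$ and $\langle Z,HZ\rangle/\|Z\|^2$ that is not an eigenvalue of $H$. Put $Q=H-aI$, $q(X)=\langle X,QX\rangle$ and $b=\delta a-1$. Then $Q$ is invertible, $q(Z)>0$ and $b>1$. For $M=D\F(W^*)=I-\delta H$, factoring the difference of squares $M^2-b^2I$ gives
\begin{equation}\label{identity}
M^\top QM-b^2Q=\delta\,Q\big(\delta H+(b-1)I\big)Q\succ0 .
\end{equation}
The left side stays positive definite for all $M$ in a convex neighborhood of $D\F(W^*)$. Choose $B$ so that $D\F$ maps $B$ into this neighborhood. For $X,Y\in B$ we have $\F(X)-\F(Y)=M(X-Y)$, where $M$ is the average of $D\F$ over the segment between them. Hence
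\[
q\big(\F(X)-\F(Y)\big)\ge b^2q(X-Y).
\]
If $X$ and $Y$ were both trapped and $X-Y=tZ$ with $t\ne0$, then
\[
q\big(\F^k(X)-\F^k(Y)\big)\ge b^{2k}t^2q(Z)\to\infty,
\]
which is impossible because $B$ is bounded.
\end{proof}

Since $s\ge\lambda(R)$, the following theorem covers every step size in (\ref{source}). It makes no assumption on eigenvalues or eigenspaces.

\begin{theo}\label{main}
Let $R\in\mathbb R^{n\times n}$ be nonzero, and let
\[
\delta>\frac{2}{L\,s^{2(L-1)/L}} .
\]
Then no solution is stable, and the initializations from which gradient descent converges to a solution form a set of Lebesgue measure zero.
\end{theo}

\begin{proof}
At a solution $W^*$, take $Z$ from Proposition~\ref{curv} and $B$ from Proposition~\ref{trap}. The point $W^*$ is trapped, so the trajectory of $W^*+tZ$ leaves $B$ for every $t\neq0$. Thus $W^*$ is unstable.

The set of points trapped in $B$ is closed and meets each line parallel to $Z$ at most once, so it is null by Fubini's theorem. The interiors of countably many of the balls $B$ cover all solutions, and a trajectory that converges to a solution eventually reaches a point trapped in one of them. It remains to check that preimages of null sets under $\F$, and hence under every $\F^k$, are null.

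The cost is constant on $\{W_1=0\}$, and $f(X,tI,\dots,tI)=\frac12\|t^{L-1}X-R\|^2$. So at the point $(0,tI,\dots,tI)$, separating $W_1$ from the other layers gives
\[
\det D\F=\det\begin{pmatrix}cI&K\\K^\top&I\end{pmatrix}=\det(cI-KK^\top),\qquad c=1-\delta t^{2L-2},
\]
for some matrix $K$. For large $t$ we have $c<0$ (when $L=1$, because $\delta>2$), and the determinant is nonzero. The polynomial $\det D\F$ therefore vanishes only on a null set. The complement of that set is covered by countably many open sets on which $\F$ is a diffeomorphism, so preimages of null sets are null.
\end{proof}

Note that the instability is already proved in the first paragraph. The other two follow the usual passage from a local to a global null set \citep{PP17}.

\section{Initialization in the Eigenspaces of the Target}

Theorem~\ref{main} lets the initialization range over all weights. We now restrict it as \citet{NS18a} do. Let $R=\sum_j\lambda_jP_j$ be diagonalizable, with distinct real eigenvalues $\lambda_j$ and spectral projections $P_j$. Call $W$ \emph{aligned} if every $W_i$ is a linear combination of the $P_j$, and let $\A$ be the space of aligned weights.

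With $E=W_L\cdots W_1-R$, a step of gradient descent is
\begin{equation}\label{update}
W_i\mapsto W_i-\delta\,(W_L\cdots W_{i+1})^\top E\,(W_{i-1}\cdots W_1)^\top .
\end{equation}
If $R$ is symmetric, so are the $P_j$. Then (\ref{update}) preserves $\A$, and the coefficients of each $P_j$ follow gradient descent for the problem with $n=1$ and target $\lambda_j$. For other $R$, a trajectory may leave $\A$.

\subsection{Aligned Initialization for Large Step Sizes}

Proposition~\ref{trap} does not require $Z$ to be an eigenvector of $H$. We can therefore choose $Z$ in $\A$, whether or not $\A$ is invariant.

\begin{theo}\label{aligned}
Let $R\neq0$ be diagonalizable with real eigenvalues, and assume (\ref{source}). Let $P$ be the spectral projection for an eigenvalue $\lambda$ with $|\lambda|=\lambda(R)$.
\begin{enumerate}
\item[(a)] Every aligned solution is unstable even if only aligned initializations are allowed.
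\item[(b)] If $R$ is symmetric, a trajectory starting in $\A$ converges to a solution only if $E[k]P=0$ at some finite time $k$. The initializations for which this happens form a null subset of $\A$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Write $W_i^*P=w_i^*P$, so that $\prod_iw_i^*=\lambda$, and let $Z_i=\sign(w_i^*)P$. Then $\|Z\|^2=L\|P\|^2$, and (\ref{oneinput}) is replaced by
\[
2f(W^*+tZ)=\|P\|^2\Big(\prod_i(|w_i^*|+t)-|\lambda|\Big)^2 .
\]
As before, $\langle Z,HZ\rangle\ge L|\lambda|^{2(L-1)/L}\|Z\|^2$. By Proposition~\ref{trap}, none of the aligned points $W^*+tZ$ with $t\ne0$ is trapped in $B$.

(b) Passing to the coefficients of $P$, we may assume that $n=1$ and $R=\lambda$. Suppose that $W[k]$ converges to a solution $W^*$, and take $Z$ and $B$ as in (a). The error at $W^*+tZ$ changes sign at $t=0$. For large $k$, the intermediate value theorem therefore gives a solution in $B$ on the line $W[k]+\mathbb RZ$. This solution is trapped, and so is $W[k]$ for large $k$. The two points must coincide, and $E[k]=0$.

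Each $E[k]$ is a polynomial in $W[0]$. At $W[0]=0$ it equals $-\lambda$ if $L\ge2$, and $-(1-\delta)^k\lambda$ with $\delta>2$ if $L=1$. It is thus a nonzero polynomial, and its zero set is null.
\end{proof}

The weights whose eigenspaces are exactly those of $R$ form a dense subset of $\A$ of full measure, and leaving a closed ball is an open condition on the initialization. Both parts therefore hold for these initializations as well.

\subsection{Identity Initialization for Small Step Sizes}

Theorem~2 of \citet{NS18a} is a companion result on convergence. For completeness, we prove it for symmetric targets, the setting in which it was later restated \citep[see also][]{NS18b,BHL18}. The argument is theirs, with the mean value theorem replacing a computation in two cases.

\begin{theo}\label{conv}
Let $R$ be symmetric positive definite, let $W_i[0]=I$ for all $i$, and let
\[
0<\delta\le\frac1L\min\big\{1,\lambda(R)^{-2(L-1)/L}\big\}.
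\]
Then every $W_i[k]$ converges to $R^{1/L}$ at a geometric rate.
\end{theo}

\begin{proof}
The coefficient $w$ of $P_j$ is the same in all layers and starts at $1$. Let $r=\lambda_j^{1/L}$, and let $J$ be the closed interval between $1$ and $r$. If $w\in J$, the next value $w'=w-\delta w^{L-1}(w^L-r^L)$ satisfies
\[
w'-r=\big(1-\delta L(w\xi)^{L-1}\big)(w-r)
\]
for some $\xi\in J$. The factor lies between $0$ and $1-\delta L\min\{1,r\}^{2L-2}<1$. Hence $w$ stays in $J$ and approaches $r$ geometrically.
\end{proof}

The original statement asked only that $R$ be diagonalizable with positive eigenvalues. This is not enough.

\begin{prop}
Let $L=2$, $\delta=1/4$, $W_1[0]=W_2[0]=I$ and $R=I+\epsilon S$, where $S=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$. For all small $\epsilon>0$, the weights do not both converge to $R^{1/2}$.
\end{prop}

\begin{proof}
We track $\Delta=W_2^\top W_2-W_1W_1^\top$, the quantity conserved by gradient flow \citep{ACH18}. By (\ref{update}), one step gives
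\begin{align*}
E'&=E-\tfrac14\big(W_2W_2^\top E+EW_1^\top W_1\big)+\tfrac1{16}EW_1^\top W_2^\top E,\\
\Delta'&=\Delta+\tfrac1{16}\big(W_1E^\top EW_1^\top-W_2^\top EE^\top W_2\big).
\end{align*}
There is an $\eta>0$, independent of $\epsilon$, such that $\|E'\|\le\frac23\|E\|$ and $\|W_i'-W_i\|\le\|E\|$ whenever $\|E\|$, $\|W_1-I\|$ and $\|W_2-I\|$ are at most $\eta$. If $3\epsilon\|S\|\le\eta$, induction gives
\[
\|E[k]\|\le(2/3)^k\epsilon\|S\|,\qquad\|W_i[k]-I\|\le3\epsilon\|S\| .
\]
Consequently $E[k]/\epsilon\to-2^{-k}S$ for each $k$ as $\epsilon\to0$. Put $C=S^\top S-SS^\top\neq0$. Since $\Delta[0]=0$, dominated convergence yields
\[
\lim_{\epsilon\to0}\epsilon^{-2}\lim_{k\to\infty}\Delta[k]=\frac1{16}\sum_{k\ge0}4^{-k}C=\frac C{12}.
\]
On the other hand, $S^2=S$ gives $R^{1/2}=I+(\sqrt{1+\epsilon}-1)S$. At $W_1=W_2=R^{1/2}$ we would have $\epsilon^{-2}\Delta=\epsilon^{-2}(\sqrt{1+\epsilon}-1)^2C\to C/4$.
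\end{proof}

\section{Discussion}

The instability theorem rests on two formulas. Inequality (\ref{oneinput}) bounds the cost itself, so neither the gradient nor the Hessian at a solution has to be computed. It removes the error operator, the backward products and the Cauchy--Schwarz step of \citet{NS18b}, as well as the Kronecker products of \citet{MM20}.

Identity (\ref{identity}) does the work of both Lyapunov's indirect method and the stable manifold theorem. It is a cone argument in closed form, with no splitting into spectral subspaces and no error constants to balance. It also does not need $D\F(W^*)$ to be invertible, which is the assumption of \citet{AZS22} that \citet{FCB26} add a cone argument to remove. Our comparison with the latter paper is based on the outline in its main text.

The set of aligned weights is itself null when $n\ge2$, which leaves one refinement unsettled. For nonsymmetric $R$, we have shown that all solutions are unstable, that aligned solutions are unstable under aligned perturbations, and that convergence to a solution has measure zero among all initializations. We have not shown that it also has measure zero relative to $\A$. The diagonalization in the original proof does not reach this case either.

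\end{document}
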